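# Regularity and sharp regularization rates for optimal control problems in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularization of tracking problems with control bounds and an optional $L^1$ cost. The control is a scalar function of one variable, and the control-to-state map is an injective integral operator whose kernel behaves like a Green's function of order $k$. Nothing is assumed about the solution, which may have singular arcs and infinitely many switching points. We prove that the optimal control is approximable in $L^1$ by free-knot splines with any order $s>0$ that is available for the bounds and for the $k$-th derivative of the target. As a consequence, the regularized controls converge in $L^2$ with order $s/(4k(s+1))$. For the Poisson equation on an interval with constant bounds $u_a\le 0<u_b$, this order equals $s/(8(s+1))$, and it is the best possible one for targets in $W^{2+s,q}$, for all $s>0$ and $1\le q\le\infty$.

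**Keywords:** optimal control problem, Tikhonov regularization, singular arcs, chattering, nonlinear approximation

## 1 Introduction

This article is concerned with the problem

$$\begin{aligned}&\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}\\ &\text{subject to}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega=(0,1),\end{aligned}\tag{P}$$

and with its regularization $(\mathrm P_\alpha)$, in which $\frac\alpha2\|u\|_{L^2(\Omega)}^2$ is added to the objective. We write $u_0$ and $u_\alpha$ for the solutions. For $\alpha\ge0$, the state is $y_\alpha=\mathcal Su_\alpha$ and the adjoint state is $p_\alpha=\mathcal S^\star(z-y_\alpha)$. One would like to know for which $d>1/2$ the estimates

$$\|y_0-y_\alpha\|_Y\le C\alpha^{d},\qquad \|u_0-u_\alpha\|_{L^2(\Omega)}\le C\alpha^{d-1/2}\tag{1}$$

hold as $\alpha\to0$.

D. Wachsmuth and G. Wachsmuth [13,14] derived (1) from a source condition for $u_0$ on one part of $\Omega$, combined with the condition

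$$\operatorname{meas}\{x\in A:\ 0<\big||p_0(x)|-\beta\big|<\epsilon\}\le C\epsilon^\kappa\tag{2}$$

on the remaining part $A$. Von Daniels [4] improved the resulting exponent to $d=(1+\kappa)/2$ for $\kappa\le1$. In [15], conditions of this type were shown to be necessary if $d>1$, and a characterization of the rates $d\le1$ was left open. All of these conditions refer to the unknown solution. They do not say which rate to expect from given data.

We determine the rate from the data alone. For the Poisson equation on an interval with constant bounds $u_a\le0<u_b$, and for $s>0$ and $1\le q\le\infty$, Corollary 15 states that

$$\text{(1) holds for every } z\in W^{2+s,q}(\Omega)\quad\Longleftrightarrow\quad d\le\frac12+\frac{s}{8(s+1)}.$$

The sufficiency part is proved, with $4k$ in place of $8$, for the operators of arbitrary order $k$ described in Assumption 1. They include all nontrivial time-invariant linear control systems with one input.

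The rates follow from a regularity theorem, which is our main result (Theorems 7 and 9). The class of functions that can be approximated in $L^1$ with error $O(N^{-s})$ by $N$ polynomial pieces is inherited by $u_0$ from the data, for every $s>0$. No comparable statement is true in the usual Sobolev spaces, because $u_0$ jumps. Even for constant data it may do so infinitely often, as in Fuller's example [7,16]. Regularity results that allow such behavior, for instance those for analytic systems [12] or generic systems [2], describe the set on which the control is smooth. They give no bounds from which rates could be derived. Our theorem also applies to a class of nonlinear extremals (Corollary 10).

The choice of spaces is inspired by the theorem of DeVore and Lucier [6] on scalar conservation laws, although the proof is different. It uses the energy method of Bernis [1] for higher order equations and a quadratic form known from oscillation theory [9]. The passage from regularity to rates uses approximate source conditions, as in [8].

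Two limitations should be stated. We characterize the rate for classes of targets and not for individual solutions. Moreover, the proofs use that $\Omega$ is an interval, and we do not determine the exponent in higher dimensions.

### 1.1 Standing assumptions and notation

Let $H$ be a real separable Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, and let $Y=L^2(\Omega;H)$. We assume $\beta\ge0$ and $u_a,u_b\in L^\infty(\Omega)$ with $u_a\le0\le u_b$. We write $v_\pm=\max(\pm v,0)$, and $|J|$ is the measure of a set $J$.

An operator $(Vu)(x)=\int_0^1G(x,x')u(x')\,dx'$ is said to be of *Green type* if its kernel is $C^\infty$ up to the boundary on each of the triangles $\{x'<x\}$ and $\{x'>x\}$. The kernel may be vector or operator valued. With the jump $[G](x)=G(x,x-)-G(x,x+)$, one has

$$(Vu)'=[G]\,u+V_1u,\tag{3}$$

where $V_j$ denotes the operator of Green type with kernel $\partial_x^jG$. In particular, $V$ and $V^\star$ map $L^2$ continuously into $H^1$.

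**Assumption 1** *The operator $\mathcal S:L^2(\Omega)\to Y$ is injective and of Green type. There is $k\ge1$ such that its kernel satisfies $[\partial_x^jG]=0$ for $j<k-1$, while $\nu:=[\partial_x^{k-1}G]$ has no zero in $[0,1]$.*

This assumption is in force throughout. It is satisfied in the following cases.

- $\mathcal S$ is the solution operator of a uniquely solvable two-point boundary value problem of order $k$, with smooth coefficients and nonvanishing leading coefficient. The Poisson problem $-y''=u$, $y(0)=y(1)=0$ has $k=2$.
- $\mathcal Su=\mathsf C\xi$, where $\xi'=\mathsf A\xi+\mathsf Bu$, $\xi(0)=0$, the matrices are constant, and $\mathcal S\ne0$. Here $k$ is the least number with $\mathsf C\mathsf A^{k-1}\mathsf B\ne0$.
- $\mathcal Su$ solves the Dirichlet problem for the heat equation on a domain $D$ with zero initial value and source $u(t)\phi$, where $0\ne\phi\in C_c^\infty(D)$. Here $H=L^2(D)$ and $k=1$.

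We put $m=2k$ and $\sigma=\langle\nu,\nu\rangle>0$. Differentiating the jumps along the diagonal shows that no derivative of $G$ of total order less than $k-1$ jumps, and that $[\partial_{x'}^{k-1}G]=(-1)^{k-1}\nu$. Hence (3) gives

$$(\mathcal Su)^{(k)}=\nu u+\mathcal S_ku,\qquad (\mathcal S^\star w)^{(k)}=(-1)^k\langle\nu,w\rangle+(\mathcal S^\star)_kw.\tag{4}$$

In the last two examples, the first identity turns $\mathcal Su=0$ into a Volterra equation of the second kind, which proves injectivity.

Let $s\ge0$. A real or $H$-valued function $v$ belongs to $\mathcal A^s$ if there are $\ell\in\mathbb N$ and $K>0$ with the following property: $\|v\|_{L^1}\le K$, and for each $N\ge1$ there is a piecewise polynomial $v_N$, of degree at most $\ell$ and with at most $N$ pieces, such that

$$\|v-v_N\|_{L^1}\le KN^{-s}.$$

The breakpoints are arbitrary, and $v_N$ need not be continuous. We have $\mathcal A^0=L^1$. Uniform partitions show that $W^{s,q}\subset\mathcal A^s$ for $1\le q\le\infty$, where $W^{s,\infty}$ is the Hölder space if $s$ is not an integer. See [5] for the relation to Besov spaces.

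Constants will depend on an element of $\mathcal A^s$ only through $\ell$ and $K$, unless other norms are mentioned. The same holds for the numbers $\ell,K$ of any function that we prove to lie in $\mathcal A^s$.

### 1.2 Optimality conditions

Both problems are uniquely solvable. We use three facts from [15, Sections 1.2 and 2]. First, a feasible $u_0$ solves (P) if and only if, for almost all $x$,

$$u_0(x)\ \text{ maximizes }\ v\mapsto p_0(x)v-\beta|v|\ \text{ over }[u_a(x),u_b(x)].\tag{5}$$

Second, for $\alpha>0$,

$$u_\alpha=\operatorname{proj}_{[u_a,u_b]}\big(\alpha^{-1}\operatorname{sign}(p_\alpha)(|p_\alpha|-\beta)_+\big).\tag{6}$$

Third,

$$\|u_0-u_\alpha\|_{L^2}^2+\alpha^{-1}\|y_0-y_\alpha\|_Y^2\le(u_0,u_0-u_\alpha)_{L^2}.\tag{7}$$

## 2 Piecewise polynomial approximation

The results of this section and of Sections 3.1 and 3.2 hold, with the same constants, on every subinterval of $\Omega$.

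**Lemma 2.** *Let $s\ge0$. The set $\mathcal A^s$ is a vector space. It is closed under multiplication by smooth functions and, in the real case, under $\max$ and $\min$. If $v$ is absolutely continuous and $v'\in\mathcal A^s$, then $v\in\mathcal A^{s+1}$, with constants that also depend on $\|v\|_{L^1}$. Operators of Green type map $\mathcal A^s$ into $\mathcal A^{s+1}$.*

*Proof.* For sums, maxima and minima, take common refinements and cut at the sign changes of the difference of the polynomials. For products and primitives, add the breakpoints $j/N$. On each resulting interval $J$, a smooth factor differs from a Taylor polynomial of fixed degree by $O(N^{-s})$. If $\pi$ approximates $v'$ on $J$, then a suitable primitive of $\pi$ approximates $v$ in $L^1(J)$ with error at most $|J|\,\|v'-\pi\|_{L^1(J)}$.

Finally, let $u\in\mathcal A^s$, and suppose that $Vu\in\mathcal A^{s'}$ for all $V$ of Green type. This is true for $s'=0$. By (3), the same statement holds with $\min(s,s')+1$ in place of $s'$. Finitely many repetitions prove the last claim. □

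From now on, $s>0$ and

$$\tau=\frac1{s+1}.$$

A *$t$-partition* is a partition of $\Omega$ into at most $Ct^{-\tau}$ intervals. Here $t$ ranges over a bounded interval $(0,t_0]$, and $C$ does not depend on $t$. The common refinement of a fixed number of $t$-partitions is again a $t$-partition.

**Lemma 3.** *A real function $v\in L^1(\Omega)$ lies in $\mathcal A^s$ if and only if, for every $t$, there is a $t$-partition on each interval of which $v$ is within $L^1$ distance $t$ of a polynomial of fixed maximal degree. In this case, one can also arrange that $\min(\int_Iv_+,\int_Iv_-)\le t$ on each interval $I$.*

*Proof.* Let $v\in\mathcal A^s$ and $N=\lceil t^{-\tau}\rceil$. The total error of $v_N$ is at most $Kt^{1-\tau}$. Hence at most $Kt^{-\tau}$ further cuts reduce the error on each interval to $t$. Cutting at the sign changes of the polynomials gives the last assertion. Conversely, a $t$-partition as described has total error at most $Ct^{1-\tau}$, and we take $t$ proportional to $N^{-(s+1)}$. □

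We also need intervals on which a non-negative function is nearly constant up to a factor of two. Each zero of an approximating polynomial requires a logarithmic number of cuts. The next lemma shows that the total number of cuts still has the right order.

**Lemma 4.** *Let $0\le w\in\mathcal A^s$. For every $t$ there is a $t$-partition such that, on each of its intervals $I$,*

$$\gamma-r\le w\le2\gamma+r$$

*with a constant $\gamma\ge0$ and a function $r\ge0$ satisfying $\int_Ir\le t$.*

*Proof.* Put $\operatorname{dev}(v,J)=\min_{c\in\mathbb R}\|v-c\|_{L^1(J)}$. Let $\pi$ be a polynomial of degree at most $\ell$ that is non-negative and nondecreasing on $(x_0,x_1)$, and let $J=(x',x_1)\subset(x_0,x_1)$. Equivalence of norms and Markov's inequality give

$$\int_J\pi\ge c|J|\pi(x_1),\qquad \operatorname{dev}(\pi,J)\le C|J|^2\frac{\pi(x_1)}{x_1-x_0}.$$

If $\operatorname{dev}(\pi,J)\ge\epsilon\int_J\pi>0$, it follows that $|J|\ge c\epsilon(x_1-x_0)$. Therefore

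$$\operatorname{dev}(\pi,J)\ge\epsilon\int_J\pi>0\quad\Longrightarrow\quad\int_{x_0}^{x_1}\pi\le C_\epsilon\int_J\pi.\tag{8}$$

The reflected statement holds for nonincreasing polynomials.

Apply Lemma 3, take positive parts of the polynomials, and cut at their zeros and critical points. This gives a $t$-partition $\mathcal D_t$ on each interval of which $w$ is within distance $t$ of a non-negative monotone polynomial $\pi$. Consider one such interval, with $\pi$ nondecreasing, say, and let $M$ be a large constant. As long as the remaining interval $(x_0,x_1)$ satisfies

$$\int_{x_0}^{x_1}\pi>Mt\quad\text{and}\quad\pi(x_0)<\tfrac12\pi(x_1),$$

we cut off the interval $J=(x',x_1)$ determined by $\pi(x')=\pi(x_1)/2$. The process terminates. On each resulting interval, either $\pi$ varies by a factor of at most two or $\int\pi\le Mt$. Thus the claimed inequalities hold with $\int r\le(M+1)t$.

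It remains to count the intervals $J$ that were cut off. Equivalence of norms gives $\operatorname{dev}(\pi,J)\ge c_1\int_J\pi$ with $c_1=c_1(\ell)\in(0,1]$. By (8), $\int_J\pi\ge cMt$. For $M$ large enough, we conclude that

$$\int_Jw\ge t,\qquad\operatorname{dev}(w,J)\ge\frac{c_1}2\int_Jw.$$

Fix $T\le\|w\|_{L^1}$ and consider those $J$ with $T\le\int_Jw<2T$. At most $CT^{-\tau}$ of them contain a breakpoint of $\mathcal D_{c_1T/4}$. If $J$ lies in an interval of that partition, with polynomial $\tilde\pi$, then

$$T/2\le\int_J\tilde\pi\le3T,\qquad\operatorname{dev}(\tilde\pi,J)\ge c_1T/4.$$

Apply (8) to the $J$ that is closest to the end at which $\tilde\pi$ is largest. It shows that the interval contains only a bounded number of such $J$. Summation over $T=2^jt$, $j\ge0$, gives at most $Ct^{-\tau}$ intervals in total. Replacing $t$ by $t/(M+1)$ completes the proof. □

## 3 Regularity of optimal controls

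### 3.1 Local estimates for the switching function

Let $I$ be a bounded interval and $p\in W^{m,1}(I)$. We put

$$g=(-1)^{k+1}p^{(m)},\qquad E(J)=\int_J|p^{(k)}|^2+|p|,\qquad Q=\sum_{j=0}^{k-1}(-1)^jp^{(k+j)}p^{(k-1-j)}.$$

The derivative of $Q$ is a telescoping sum, namely

$$Q'=|p^{(k)}|^2+gp.\tag{9}$$

By Rolle's theorem, $p,\dots,p^{(m-1)}$ vanish at every accumulation point of zeros of $p$. In particular, $g=0$ a.e. on $\{p=0\}$. For an interval $J\subset I$ and $0<\lambda\le|J|$, the Sobolev inequality on subintervals of length $\lambda$ gives

$$\|p\|_{L^\infty(J)}\le C\big(\lambda^{-1}E(J)+\lambda^{k-1/2}E(J)^{1/2}\big).\tag{10}$$

In this subsection we suppose that

$$gp\ge(1-r)|p|\quad\text{a.e. on }I,\qquad\text{where }0\le r\in L^1(I).\tag{11}$$

This condition is preserved if $p$ and $r$ are replaced by $\rho^{-m}p(x+\rho\,\cdot)$ and $r(x+\rho\,\cdot)$. The constants in the next two lemmas depend only on $k$. We write $B_\rho(x)=(x-\rho,x+\rho)$.

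**Lemma 5.** *There is $\epsilon_0>0$ with the following property. Let (11) hold, let $B_\rho(x)\subset I$, and suppose that*

$$\|p\|_{L^\infty(B_\rho(x))}\le\epsilon_0\rho^m,\qquad\int_{B_{\rho'}(x)}r\le\epsilon_0\rho'\quad\text{for all }\rho'\le\rho.$$

*Then $p(x)=0$.*

*Proof.* It suffices to show that the first inequality carries over from $\rho$ to $\rho/2$, since the argument can then be iterated. We may assume $x=0$ and $\rho=1$.

Choose $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}(0)$. Put $X_j=\|\eta^jp^{(j)}\|_{L^2(-1,1)}$. Integration by parts gives $X_j^2\le CX_{j-1}(X_j+X_{j+1})$ for $1\le j<k$. By Young's inequality and induction, $X_j\le\delta X_k+C_\delta X_0$ for $j<k$ and every $\delta>0$.

We have $\int p^{(k)}(\eta^mp)^{(k)}=-\int\eta^mgp$ and $|(\eta^m)^{(k-j)}|\le C\eta^{k+j}$. Hence

$$X_k^2+\int\eta^mgp\le CX_k\sum_{j<k}X_j\le\tfrac12X_k^2+CX_0^2.$$

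Together with (11), this yields

$$E(B_{1/2}(0))\le CX_0^2+2\int_{-1}^1r|p|\le C\epsilon_0^2.$$

Now (10) with $\lambda=\epsilon_0^{2/3}$ gives $\|p\|_{L^\infty(B_{1/2}(0))}\le C\epsilon_0^{4/3}$. This is at most $2^{-m}\epsilon_0$ if $\epsilon_0$ is small. □

The following lemma says that $p$ can oscillate on a given length scale only a bounded number of times, however long the interval $I$ is. It is essential that $g$ is required to be bounded from one side only.

**Lemma 6.** *There are $\epsilon_1\in(0,1]$ and $n_1\in\mathbb N$ with the following property. Let (11) hold, and suppose that $g_-\le2+r$ a.e. on $I$ or that $g_+\le2+r$ a.e. on $I$. Let $\mu>0$ and $\int_Ir\le\epsilon_1\mu$. Then $I$ contains at most $n_1$ disjoint open intervals $J$ such that $p$ has at least $3m$ zeros in $J$ and*

$$\mu\le|J\cap\{p\ne0\}|\le12\mu.$$

*Proof.* By scaling, we may assume $\mu=1$. Let $J_1,\dots,J_n$, $n\ge3$, be such intervals, ordered from left to right.

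We first find $x_i\in J_i$ with $|Q(x_i)|\le C$. If the zeros of $p$ in $J_i$ have positive measure, we take an accumulation point of them, and $Q(x_i)=0$. Otherwise $|J_i|\le12$. Let $\zeta_1<\dots<\zeta_{3m}$ be zeros of $p$ in $J_i$. Then $p^{(m-1)}$ has a zero in $[\zeta_1,\zeta_m]$ and another one in $[\zeta_{2m+1},\zeta_{3m}]$. Between these two zeros we have $\int g=0$, and so

$$\int|g|=2\int g_-=2\int g_+\le50.$$

Thus $|p^{(m-1)}|\le50$ on $[\zeta_{m+1},\zeta_{2m}]$. Each of $p,\dots,p^{(m-2)}$ has a zero in this interval. Hence these functions, and with them $Q$, are bounded there by a constant.

Next we show $E(J_i)\ge c$. Extend $r$ by zero. By the weak type inequality for the Hardy–Littlewood maximal function [11], the set of points $x$ with $\int_{B_\rho(x)}r>\epsilon_0\rho$ for some $\rho$ has measure at most $C\epsilon_1/\epsilon_0$. This is at most $1/4$ for small $\epsilon_1$. Hence there is a point $x$ outside this set with $p(x)\ne0$ and $B_{1/4}(x)\subset J_i$. Lemma 5 gives $\|p\|_{L^\infty(J_i)}>4^{-m}\epsilon_0$, and (10) with $\lambda=1$ gives $E(J_i)\ge c$.

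Finally, let $U=(x_1,x_n)$, so that $|U|\ge1$. From (9), (11) and (10) we obtain

$$E(U)\le Q(x_n)-Q(x_1)+\int_Ur|p|\le C+C\epsilon_1\big(E(U)+E(U)^{1/2}\big).$$

For small $\epsilon_1$ this implies $E(U)\le C$. Since $E(U)\ge(n-2)c$, the number $n$ is bounded. □

### 3.2 The number of arcs

**Theorem 7.** *Let $s>0$, and let $a,b\in\mathcal A^s$ satisfy $a\le b$. Let $p\in W^{2k,1}(\Omega)$, and suppose that $g=(-1)^{k+1}p^{(2k)}$ satisfies*

$$g=a\ \text{ a.e. on }\{p<0\},\qquad g=b\ \text{ a.e. on }\{p>0\}.\tag{12}$$

*Then, for every $t\in(0,1]$, there is a partition of $\Omega$ into at most $Ct^{-1/(s+1)}$ intervals $J$ such that either $p$ has no zero in the interior of $J$ or $\int_J|g|\le t$. Moreover, $g\in\mathcal A^s$. The constants do not depend on $p$.*

*Proof.* Put $v=\min(-a,b)$ and $w=v_+=\min(a_-,b_+)$. These functions belong to $\mathcal A^s$ by Lemma 2. Define the *mass* of an interval by

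$$\mathfrak m(J)=\int_{J\cap\{p\ne0\}}w.$$

*Step 1: partitions adapted to the data.* By (12) and $a\le b$, we have a.e.

$$g_-\le w\chi_{\{p\ne0\}}+(a_--b_+)_+,\qquad g_+\le w\chi_{\{p\ne0\}}+(a_--b_+)_-,\qquad gp\ge(w-v_-)|p|.$$

Apply the last assertion of Lemma 3 to $a_--b_+$ and to $v$, and apply Lemma 4 to $w$, each with $t/3$ in place of $t$. Let $\mathcal P_t$ be the common refinement. For each $I\in\mathcal P_t$ there are a constant $\gamma\ge0$ and a function $r\ge0$ with $\int_Ir\le t$ such that

$$g_-\le w\chi_{\{p\ne0\}}+r\ \text{ on }I\qquad\text{or}\qquad g_+\le w\chi_{\{p\ne0\}}+r\ \text{ on }I,\tag{13}$$

$$\int_Iw\le t\qquad\text{or}\qquad gp\ge(w-r)|p|\ \text{ on }I,\tag{14}$$

$$\gamma-r\le w\le2\gamma+r\ \text{ on }I.\tag{15}$$

*Step 2: counting oscillations.* Call an open interval a *block* if it contains at least $3m$ zeros of $p$. We claim that a family of disjoint blocks with $T\le\mathfrak m(J)\le2T$ has at most $CT^{-\tau}$ members.

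We may assume $T\le\|w\|_{L^1}$. Put $t'=\epsilon_1T/8$. At most $CT^{-\tau}$ members contain a breakpoint of $\mathcal P_{t'}$. Let $I\in\mathcal P_{t'}$ contain a member. Then $\int_Iw\ge T>t'$, so the second alternative in (14) holds, and $\gamma>0$ by (15). Also by (15), every member $J\subset I$ satisfies

$$\frac{T}{4\gamma}\le|J\cap\{p\ne0\}|\le\frac{3T}{\gamma}.$$

On $I$ we have $gp\ge(\gamma-2r)|p|$, and one of $g_-,g_+$ is bounded by $2\gamma+2r$. Therefore Lemma 6 applies to $p/\gamma$, with $2r/\gamma$ in place of $r$ and $\mu=T/(4\gamma)$. Indeed, $\int_I2r/\gamma\le\epsilon_1\mu$. Thus $I$ contains at most $n_1$ members, which proves the claim.

Summing over $T=2^jt$, $j\ge0$, we see that there are at most $Ct^{-\tau}$ disjoint blocks of mass at least $t$.

*Step 3: the partition.* Let $x_0=0$. Given $x_i<1$, let $x_{i+1}$ be the largest $x\le1$ for which $(x_i,x)$ is not a block or has mass at most $t$. This number exists and is larger than $x_i$. If $x_{i+1}<1$, then $(x_i,x_{i+2})$ is a block of mass greater than $t$. By Step 2, the construction reaches $1$ after at most $Ct^{-\tau}$ steps.

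An interval $(x_i,x_{i+1})$ that is not a block is cut at the fewer than $3m$ zeros of $p$ in it. The other intervals are cut at the breakpoints of $\mathcal P_t$. By (13), each interval $J$ obtained in this second way satisfies

$$\min\Big(\int_Jg_-,\int_Jg_+\Big)\le2t.$$

Let $J'$ be the convex hull, possibly empty, of the zeros of $p^{(m-1)}$ in $\overline J$. Then $\int_{J'}g=0$, and hence $\int_{J'}|g|\le4t$. On each of the at most two components of $J\setminus J'$, the function $p$ has at most $m-1$ zeros, and we cut at these. Replacing $t$ by $t/4$ gives the asserted partition.

On each of its intervals, $g$ equals $a$, equals $b$, or is within distance $t$ of zero. Refining by the partitions of Lemma 3 for $a$ and $b$, we conclude from the same lemma that $g\in\mathcal A^s$. □

The hypothesis $a\le b$ cannot be dropped. The equation $p''=-\operatorname{sign}p$ has solutions of arbitrarily small period, so that no bound independent of $p$ holds for it.

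### 3.3 Application to the control problem

**Assumption 8** *Let $s>0$. The bounds $u_a,u_b$ belong to $\mathcal A^s$. There is a finite partition of $\Omega$ into intervals on which $z$ is of class $W^{k,1}$, and the piecewise derivative $z^{(k)}$ belongs to $\mathcal A^s$.*

By Lemma 2, all of $z,\dots,z^{(k)}$ then belong to $\mathcal A^s$. The target itself may jump.

**Theorem 9.** *Under Assumptions 1 and 8, the solution $u_0$ of (P) belongs to $\mathcal A^s$. For fixed $\mathcal S,\beta,u_a,u_b$, the constants are uniform for $z$ in bounded subsets of $W^{k+s,\infty}(\Omega;H)$.*

*Proof.* Apply the second identity in (4) to $w=z-\mathcal Su_0$, and differentiate $k$ more times using (3). On each interval of Assumption 8 we obtain $p_0\in W^{m,1}$ and

$$(-1)^{k+1}p_0^{(m)}=\sigma u_0-F.\tag{16}$$

Here $F$ is a finite sum of terms of two kinds. The first are scalar products of smooth functions with $z^{(j)}$ or $\mathcal S_ju_0$, $0\le j\le k$. The second are operators of Green type applied to $z$ or $\mathcal Su_0$.

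Suppose that $u_0\in\mathcal A^{s'}$, as is the case for $s'=0$, and let $s''=\min(s'+1,s)$. By Lemma 2, $F\in\mathcal A^{s''}$.

If $\beta=0$, then (5) and (16) show that $p=p_0$ satisfies (12) with $a=\sigma u_a-F$ and $b=\sigma u_b-F$.

If $\beta>0$, we first subdivide into intervals on which the oscillation of $p_0$ is less than $2\beta$. Their number is bounded in terms of $\beta$ and $\|p_0\|_{H^1}$. If $p_0>-\beta$ on such an interval, then (12) holds with

$$p=p_0-\beta,\qquad a=-F,\qquad b=\sigma u_b-F.$$

Otherwise $p_0<\beta$ there, and (12) holds with

$$p=p_0+\beta,\qquad a=\sigma u_a-F,\qquad b=-F.$$

In all cases, Theorem 7 gives $\sigma u_0-F\in\mathcal A^{s''}$, and hence $u_0\in\mathcal A^{s''}$. After finitely many repetitions we reach $u_0\in\mathcal A^s$. Every step has the stated uniformity. □

The same iteration applies to nonlinear dynamics.

**Corollary 10.** *Let $f_0,f_1:\mathbb R^n\to\mathbb R^n$ and $\phi_0,\phi_1:\mathbb R^n\to\mathbb R$ be smooth, with $\phi_1>0$. Let $|u|\le1$, $X\in W^{1,\infty}(\Omega;\mathbb R^n)$ and $p\in W^{2k,1}(\Omega)$ satisfy*

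$$X'=f_0(X)+uf_1(X),\qquad(-1)^{k+1}p^{(2k)}=\phi_0(X)+u\phi_1(X),$$

*and $u=\operatorname{sign}p$ a.e. on $\{p\ne0\}$. Then $u\in\mathcal A^s$ for every $s>0$.*

*Proof.* A best $L^1$ polynomial approximation of a bounded function $v$ on an interval is bounded by $C_\ell\|v\|_{L^\infty}$. Hence $\mathcal A^s\cap L^\infty$ is an algebra. Moreover, $X\in\mathcal A^s$ implies $\phi(X)\in\mathcal A^s$ for smooth $\phi$. To see this, replace $\phi$ on each interval of the uniform grid by a Taylor polynomial at a value of $X$ on that interval. This costs $O(N^{-s})$, because $X$ is Lipschitz. Then replace $X$ by its bounded piecewise polynomial approximation.

We know $X\in\mathcal A^1$. If $X\in\mathcal A^s$, then Theorem 7 with $a=(\phi_0-\phi_1)(X)$ and $b=(\phi_0+\phi_1)(X)$ gives $u\in\mathcal A^s$. The differential equation then gives $X\in\mathcal A^{s+1}$. □

This covers extremals of smooth control-affine problems with a scalar control, where $X$ collects the state and the costate. The requirements are that the control first enters the $2k$-th derivative of the switching function, and that its coefficient there has the strict Legendre–Clebsch sign; see [16] for these notions.

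## 4 Sufficient conditions for convergence rates

**Lemma 11.** *Let $s>0$ and $v\in\mathcal A^s\cap L^\infty(\Omega)$. For every $h\in(0,1]$ there is $w\in Y$ with*

$$\|v-\mathcal S^\star w\|_{L^2}^2+h^{2k}\|w\|_Y^2\le Ch^{s/(s+1)},$$

*where $C$ also depends on $\|v\|_{L^\infty}$.*

*Proof.* Put $\theta=s/(s+1)$, and extend all functions by zero to $\mathbb R$. Truncating $v_N$ at $\pm\|v\|_{L^\infty}$ gives an approximation of $v$ with $L^1$ error at most $KN^{-s}$ and total variation at most $CN$. With $N=\lceil h^{-\tau}\rceil$, it follows for $|h'|\le h$ that

$$\|v(\cdot+h')-v\|_{L^2(\mathbb R)}^2\le C\|v(\cdot+h')-v\|_{L^1(\mathbb R)}\le C(N^{-s}+Nh)\le Ch^\theta.\tag{17}$$

Let $Vu=\sigma^{-1}\langle\nu,\mathcal S_ku\rangle$. For $\varphi\in C_c^\infty(\Omega)$, put $w_\varphi=(-1)^k(\sigma^{-1}\varphi\nu)^{(k)}$. Integration by parts and (4) give

$$\mathcal S^\star w_\varphi=\varphi+V^\star\varphi,\qquad\|w_\varphi\|_Y\le C\|\varphi\|_{H^k}.$$

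The operator $V^\star$ is compact on $L^2(\Omega)$, so the range of $\mathrm{id}+V^\star$ is closed and of finite codimension. The range of $\mathcal S^\star$ is dense, because $\mathcal S$ is injective. The sum of the two ranges is therefore $L^2(\Omega)$. By the open mapping theorem,

$$v=\mathcal S^\star w_1+v_1+V^\star v_1,\qquad\|w_1\|_Y+\|v_1\|_{L^2}\le C.$$

Then $v_1-v$ is bounded in $H^1(\Omega)$. Hence $v_1$ is bounded and satisfies (17), and so does $v_1\chi_{(2h,1-2h)}$.

Let $\varphi\in C_c^\infty(\Omega)$ be the mollification of the latter function at scale $h$. Since the derivatives of the mollifier have mean zero, (17) implies

$$\|v_1-\varphi\|_{L^2}^2+h^{2k}\|\varphi\|_{H^k}^2\le Ch^\theta.$$

The element $w=w_1+w_\varphi$ satisfies $v-\mathcal S^\star w=(\mathrm{id}+V^\star)(v_1-\varphi)$, which proves the claim. □

**Theorem 12.** *Let Assumptions 1 and 8 hold, and put*

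$$\kappa=\frac{s}{2k(s+1)}.$$

*Then, for all $\alpha\in(0,1]$,*

$$\|u_0-u_\alpha\|_{L^2(\Omega)}\le C\alpha^{\kappa/2},\qquad\|y_0-y_\alpha\|_Y+\|p_0-p_\alpha\|_{L^\infty(\Omega)}\le C\alpha^{(1+\kappa)/2}.$$

*The constant is uniform for $z$ in bounded subsets of $W^{k+s,\infty}(\Omega;H)$.*

*Proof.* For any $w\in Y$, the right-hand side of (7) is at most

$$\|u_0-\mathcal S^\star w\|_{L^2}\|u_0-u_\alpha\|_{L^2}+\|w\|_Y\|y_0-y_\alpha\|_Y.$$

The Cauchy–Schwarz inequality yields

$$\|u_0-u_\alpha\|_{L^2}^2+\alpha^{-1}\|y_0-y_\alpha\|_Y^2\le\|u_0-\mathcal S^\star w\|_{L^2}^2+\alpha\|w\|_Y^2.$$

By Theorem 9, we can apply Lemma 11 to $u_0$ with $h=\alpha^{1/(2k)}$. The estimate for the adjoint state follows from $\mathcal S^\star\in\mathcal L(Y,H^1(\Omega))$. □

For piecewise smooth data, every $\kappa<1/(2k)$ is obtained. The regularity theorem also shows that a weighted form of (2) always holds, with the same exponent.

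**Corollary 13.** *Under the hypotheses of Theorem 12, for all $\epsilon\in(0,1]$,*

$$\int_{\{||p_0|-\beta|<\epsilon\}}\min\big(1,|p_0^{(2k)}|\big)\,dx\le C\epsilon^\kappa.$$

*Proof.* Put $h=\epsilon^{1/m}$. By (16) and Theorem 9, the piecewise derivative $p_0^{(m)}$ lies in $\mathcal A^s$. Lemma 3 gives an $h$-partition, refining the one of Assumption 8, on each interval of which the positive or the negative part of $p_0^{(m)}$ has integral at most $h$.

Within such an interval, $\int|p_0^{(m)}|\le4h$ on the convex hull of $\{|p_0^{(m-1)}|\le h\}$. On the at most two remaining subintervals, $|p_0^{(m-1)}|>h$. There we use the sublevel set estimate [3]: if $f\in C^j$, $j\ge1$, and $|f^{(j)}|\ge\lambda$ on an interval, then $|\{|f|\le\epsilon\}|\le C_j(\epsilon/\lambda)^{1/j}$. Applied to $p_0\pm\beta$, it gives the bound $Ch$. Summation gives $Ch^{1-\tau}=C\epsilon^\kappa$. □

For the Poisson problem, $|p_0^{(4)}|=|u_0+z''|$. Under Assumption 8, condition (2) therefore holds with $A=\Omega$ whenever $-z''$ keeps a positive distance from $u_a$, $0$ and $u_b$.

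In general the weight cannot be omitted. Consider the Poisson problem with $\beta=0$, bounds $\pm1$, and

$$u_0(x)=\operatorname{sign}(x-\tfrac12),\qquad p_0(x)=x(1-x)\,u_0(x)\,e^{-1/|x-1/2|},\qquad z=\mathcal Su_0-p_0''.$$

Theorem 12 gives (1) for every $d<5/8$. On the other hand, each function $\operatorname{proj}_{[-1,1]}(\mathcal S^\star w)$ is continuous, so it differs from $u_0$ on a one-sided neighborhood of $1/2$. On such a neighborhood, (2) fails for every $\kappa>0$. Thus Assumption 2 of [15] is not necessary for these rates, however $\Omega$ is split.

## 5 Necessary conditions for convergence rates

In this section, $\mathcal S$ is the solution operator of $-y''=u$, $y(0)=y(1)=0$. The bounds are constants with $u_a\le0<u_b$, and $\beta\ge0$ is arbitrary. We show that a small smooth oscillation of the target can force the optimal control to form many spikes that are much narrower than the oscillation.

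**Theorem 14.** *Let $s>0$ and $\kappa=s/(4(s+1))$. There are $R,c,C>0$ such that, for all small $\alpha>0$,*

$$c\alpha^{\kappa/2}\le\sup_z\|u_0-u_\alpha\|_{L^2}\le C\alpha^{\kappa/2},\qquad c\alpha^{(1+\kappa)/2}\le\sup_z\|y_0-y_\alpha\|_{L^2}\le C\alpha^{(1+\kappa)/2},$$

*where the suprema are taken over $\|z\|_{W^{2+s,\infty}}\le R$. Moreover, there is a single target $z\in W^{2+s,\infty}(\Omega)$ for which neither estimate in (1) holds with any $d>(1+\kappa)/2$.*

*Proof.* The upper bounds are contained in Theorem 12.

*Step 1: construction of the targets.* Let $\underline u=u_a$ if $\beta=0$, and $\underline u=0$ if $\beta>0$. Put $D=u_b-\underline u>0$. Define the even function $\Phi$ by

$$\Phi(\xi)=\begin{cases}\frac1{24}(1-\xi^4)&\text{if }0\le\xi\le1,\\[2pt] -\frac16(\xi-1)-\frac14(\xi-1)^2-\frac16(\xi-1)^3&\text{if }\xi\ge1.\end{cases}$$

Then $\Phi\in C^3(\mathbb R)$ and $\Phi^{(4)}=-\chi_{(-1,1)}$, and $\Phi$ is positive exactly on $(-1,1)$. Choose $\eta\in C_c^\infty(-1,1)$ and $\eta_0\in C_c^\infty(\Omega)$, both with values in $[0,1]$, such that $\eta=1$ on $[-\frac12,\frac12]$ and $\eta_0=1$ on $[\frac14,\frac34]$.

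Let $U\subset(\frac14,\frac34)$ be an open interval, and let $\alpha$ be small, depending on $U$. Put $h=\alpha^{1/4}$ and $\delta=h^{1/(s+1)}$, so that

$$h/\delta=\delta^s=\alpha^\kappa\le\tfrac14.$$

Choose $n\ge|U|/(4\delta)$ disjoint intervals $B_\delta(x_i)\subset U$, and define

$$P(x)=Dh^4\sum_{i=1}^n\Phi\Big(\frac{x-x_i}h\Big)\,\eta\Big(\frac{x-x_i}\delta\Big),\qquad\Gamma=\bigcup_{i=1}^nB_h(x_i).$$

Then $P$ is positive exactly on $\Gamma$, and $|P|\le Ch\delta^3$. For $\delta/2\le|x-x_i|\le\delta$, the function $h^4\Phi((x-x_i)/h)$ is a cubic polynomial on either side of $x_i$, and its $j$-th derivative is bounded by $Ch\delta^{3-j}$. Hence

$$P^{(4)}=-D\chi_\Gamma+f,\qquad f\in C_c^\infty(U),\qquad|f^{(j)}|\le C_jh\delta^{-1-j}=C_j\delta^{s-j}.$$

In particular, $\|f\|_{W^{s,\infty}}\le C$, independently of $U$ and $\alpha$.

Now take a finite or countable family of such pairs $(U_j,\alpha_j)$ with disjoint $U_j$, and put

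$$p_0=\beta\eta_0+\sum_jP_j,\qquad u_0=\underline u+D\sum_j\chi_{\Gamma_j},\qquad z=\mathcal Su_0-p_0''.$$

The function $p_0$ belongs to $W^{4,\infty}(\Omega)$ and has compact support, so $p_0=\mathcal S^\star(z-\mathcal Su_0)$. We have $p_0>\beta$ exactly on $\bigcup_j\Gamma_j$. If $\beta>0$, we also have $p_0>-\beta$ everywhere, since the $\alpha_j$ are small. Thus (5) holds, and $u_0$ solves (P). Furthermore,

$$-z''=\underline u+\beta\eta_0^{(4)}+\sum_jf_j,\qquad z(0)=z(1)=0.$$

The $f_j$ have disjoint supports. Hence $\|z\|_{W^{2+s,\infty}}\le R$, with $R$ independent of the family.

*Step 2: the spikes are not resolved.* Let $(U,\alpha)$ be one of the pairs. Constants with index $U$ may depend on $|U|$, but not on $\alpha$ or on the other pairs. Theorem 12 gives $\|y_\alpha-y_0\|_{L^2}^2\le Ch^5/\delta$. For at least half of the indices $i$, the function

$$e(\xi)=h^{-2}(y_\alpha-y_0)(x_i+h\xi),\qquad\xi\in(-2,2),$$

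therefore satisfies $\|e\|_{L^2(-2,2)}\le C_U$. Fix such an index, and put

$$\psi(\xi)=\alpha^{-1}p_\alpha(x_i+h\xi),\qquad v(\xi)=u_\alpha(x_i+h\xi),\qquad v_0=\underline u+D\chi_{(-1,1)}.$$

The adjoint and state equations give

$$\psi''=D\Phi''+e,\qquad-e''=v-v_0\qquad\text{on }(-2,2).$$

Hence the oscillation of $\psi'$ is bounded by a constant $L_U$. If $\psi'$ has a zero, then $\psi$ is Lipschitz with constant $L_U$. Otherwise $\psi$ is monotone.

By (6), $v$ is a nondecreasing $1$-Lipschitz function of $\psi$. So $v$ belongs to the set of functions from $(-2,2)$ to $[u_a,u_b]$ that are monotone or $L_U$-Lipschitz. By the theorems of Helly and Arzelà–Ascoli [10], this set is compact in $L^2(-2,2)$, and hence also in $H^{-2}(-2,2)$. It does not contain $v_0$. Consequently,

$$\|v-v_0\|_{L^2}\ge c_U,\qquad\|e\|_{L^2}\ge\|v-v_0\|_{H^{-2}}\ge c_U.$$

We scale back and sum the squares over at least $|U|/(8\delta)$ indices. With a new constant $c_U>0$, this gives

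$$\|u_\alpha-u_0\|_{L^2}\ge c_U\alpha^{\kappa/2},\qquad\|y_\alpha-y_0\|_{L^2}\ge c_U\alpha^{(1+\kappa)/2}.\tag{18}$$

*Step 3: conclusion.* A single pair with $U=(\frac14,\frac34)$ proves the lower bounds for the suprema. For the last assertion, choose infinitely many disjoint intervals $U_j$, and then choose $\alpha_j\to0$ so small that $c_{U_j}\ge1/|\log\alpha_j|$. By (18), both estimates in (1) fail along this sequence if $d>(1+\kappa)/2$. □

**Corollary 15.** *In the setting of this section, let $s>0$, $1\le q\le\infty$ and $d>1/2$. Either one of the estimates in (1) holds for every $z\in W^{2+s,q}(\Omega)$, with a constant that may depend on $z$, if and only if*

$$d\le\frac12+\frac{s}{8(s+1)}.$$

*Proof.* Sufficiency follows from Theorem 12 and $W^{s,q}\subset\mathcal A^s$. If $d$ exceeds the bound, it also exceeds the bound for some $s'>s$. Theorem 14 then provides a target in $W^{2+s',\infty}\subset W^{2+s,q}$ for which both estimates fail. □

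Theorem 14 also shows that Theorem 9 is sharp. The optimal control for the single target constructed there belongs to no class $\mathcal A^{s'}$ with $s'>s$, since otherwise Lemma 11 and the proof of Theorem 12 would give a better rate. We have proved sharpness only for the Poisson problem, and the exponent of Theorem 12 may be improvable for other operators.
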